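# Robust Matrix Completion Beyond the 1/r Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust matrix completion asks for a rank-$r$ matrix, given some of its entries, when a fraction $\alpha$ of the observations in each row and column are wrong. For adversarial errors the standard guarantees require $\alpha=O(1/r)$, which is optimal under incoherence alone. We show that almost all low-rank matrices tolerate far more. For $n\times n$ matrices with random row and column spaces and $r\le\sqrt n$, a polynomial-time algorithm corrects an absolute constant fraction of adversarial errors from $O(n(r+\log n))$ random observations, whatever the condition number. Both quantities are optimal up to constants. A similar result holds for Hankel matrices of spectrally sparse signals. With full observations, recovery takes polynomial time for $\alpha r\le n^{1/2-\varepsilon}$. For $\alpha r\ge n^{1/2+\varepsilon}$, it would solve the planted sparse vector problem in its conjecturally hard regime.

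## 1. Introduction

Robust matrix completion (RMC) and its fully observed case, robust principal component analysis, are used to remove bad data from video, medical images and power system measurements. Such errors are seldom scattered at random. A failing device or an attacker produces bursts and blocks, so guarantees should cover every error pattern with few errors per row and column.

The guarantees of this kind for a $\mu$-incoherent matrix of rank $r$ allow a corrupted fraction $\alpha=O(1/(\mu r))$ [3–6]. Zhang's thesis [1, Chapter 3] obtains the same order for multi-channel Hankel matrices, where whole time instants may be corrupted. These fractions are constant only when the rank is bounded. The bound is regarded as optimal, because a block-diagonal matrix with $r$ constant blocks is incoherent and has only a $1/r$ fraction of nonzeros.

The column space of that example contains sparse vectors, whereas a typical subspace contains none. This paper turns that difference into an algorithm. In alternating projections, we replace the truncated singular value decomposition by a fit over a convex set of matrices that provably shrink every sparse vector. The contributions are as follows.

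1. **Rank-independent error correction.** The tolerable fraction is governed by a kurtosis $K\le\mu r$ in place of $\mu r$. For random subspaces of dimension up to $\sqrt n$, $K$ is an absolute constant.

2. **Optimal sample complexity.** A constant fraction of errors is corrected from $O(n(r+\log n))$ entries. The adversary may know the matrix and the sampling set. No resampling is used.

3. **Hankel matrices.** For almost all sets of $r\le n^{1/2-\varepsilon}$ frequencies, $O(r\log n)$ samples per channel suffice, even if a constant fraction of the observed time instants are fully corrupted.

4. **A computational threshold.** Efficient recovery extends up to $\alpha r\approx\sqrt n$ and, under the planted sparse vector conjecture, no further.

## 2. Problem Formulation

We write $|v|$ and $|v|_1$ for the $\ell_2$ and $\ell_1$ norms of a vector. The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$.

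Let $L\in\mathbb R^{n\times n}$ have its columns in a subspace $U$ and its rows in a subspace $V$, both of dimension $r$. Let $P_U,P_V$ be the orthogonal projectors. Each entry belongs to $\Omega$ independently with probability $p$, and $\mathcal P_\Omega$ sets the other entries to zero. We observe
$$M=\mathcal P_\Omega(L+S+N).$$
The error matrix $S$ is supported on $\Omega$ and has at most $k=\lfloor\alpha pn\rfloor$ nonzeros in each row and column. It is otherwise arbitrary. The matrix $N$ is dense noise.

A subspace $U$ is *$\mu$-incoherent* if $(P_U)_{ii}\le\mu r/n$ for all $i$. It is *random* if it is uniformly distributed and independent of $\Omega$.

**Definition 1.** $U$ is *$(k,\delta)$-spread* if $|P_Ud|\le\delta|d|$ for every $k$-sparse $d$.

**Definition 2.** $U\subset\mathbb R^n$ has *kurtosis at most $K$* if the polynomial $K|u|^4-n\sum_iu_i^4$, restricted to $u\in U$, is a sum of squares.

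This is the certifiable hypercontractivity of [9]. Incoherence gives $K\le\mu r$: multiply the nonnegative quadratic form $\mu r|u|^2-nu_i^2$ by $u_i^2$ and sum over $i$.

## 3. Background and Related Work

**Robust recovery.** Convex programming corrects a constant fraction of errors at uniformly random locations [2]. For arbitrary locations, the condition $\alpha=O(1/(\mu r))$ appears in both convex analyses [3, 4] and nonconvex ones [5, 6]. The bound in [6] uses $O(\mu^2r^2n\,\mathrm{polylog}\,n)$ samples. The Hankel bound in [1] uses $O(\mu^2r^3\log^2n\log(1/\eta))$ samples for accuracy $\eta$. Recent Hankel methods still trade rank against outlier fraction [7]. We know of no earlier polynomial-time exact recovery guarantee whose adversarial fraction stays constant as $r$ grows.

**Ideas used here.** Alternating projections for this problem come from [5]. Kelner et al. [8] use spread subspaces for completion without outliers, from $nr^{1+o(1)}$ samples up to logarithmic factors. Our Algorithm 2 borrows their plan of making progress on most entries and then repairing rows and columns. Uniform convergence over nuclear norm balls goes back to [10], and sum-of-squares moment conditions in robust estimation to [11]. Certificates for sparse singular values beyond dimension $\sqrt n$ are due to Diakonikolas, Hopkins, Pensia and Tiegel [12]. Lemma 7 is a version of their result, proved here in the form we need.

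**Planted sparse vectors.** Let $G$ be a standard Gaussian $2n\times r$ matrix and $O$ a random orthogonal matrix. Let $v$ have independent entries, each $\mathcal N(0,1/\rho)$ with probability $\rho$ and zero otherwise. The task is to find the direction of $v$ from $[G,v]O$. Spectral methods for such problems work when $\rho r\ll\sqrt n$, and low-degree lower bounds for the variant with $\pm$ entries hold when $\rho r\gg\sqrt n$ [13]. Lattice methods solve the variants with exactly discrete entries [14], but are not known to handle continuous ones. By the *planted sparse vector conjecture* we mean that the continuous problem has no polynomial-time algorithm when $\rho r\ge n^{1/2+\varepsilon}$.

## 4. Data Recovery Algorithms

### 4.1 Certified contractions

Let
$$\mathcal V_k=\Big\{(d,w)\in\mathbb R^n\times\{0,1\}^n:\ |d|=1,\ \sum_iw_i=k,\ w_id_i=d_i\ \forall i\Big\}.$$
A *pseudo-expectation* of even degree $\tau$ is a linear functional $\tilde{\mathbb E}$ on the polynomial functions of degree at most $\tau$ on $\mathcal V_k$. It must satisfy $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le\tau/2$. It therefore obeys the Cauchy–Schwarz inequality. Define the convex set
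$$\mathcal K_\tau(k,\delta)=\{\Lambda\in\mathbb R^{n\times n}:\ \|\Lambda\|\le1,\ \tilde{\mathbb E}|\Lambda d|^2\le\delta^2\text{ for all such }\tilde{\mathbb E}\}.$$
Evaluation at a point of $\mathcal V_k$ is a pseudo-expectation. Hence every member satisfies $|\Lambda d|\le\delta|d|$ for all $k$-sparse $d$.

### 4.2 Full observations

Let $\mathcal S_k$ be the set of matrices with at most $k$ nonzeros in each row and column.

**Algorithm 1.** Set $S_0=0$. For $j=0,1,\dots$:

1. Let $\Lambda$ minimize $\|(I-\Lambda)(M-S_j)\|_F$ over $\mathcal K_\tau(2k,1/16)$.
2. Set $L_j=\Lambda(M-S_j)$.
3. Let $S_{j+1}$ be a Frobenius-nearest point of $\mathcal S_k$ to $M-L_j$.

### 4.3 Partial observations

For a matrix $Z$ with rows $Z_i$, put
$$\|Z\|_{\rm row}=\Big(\frac1n\sum_i|Z_i|_1^2\Big)^{1/2},\qquad\|Z\|_\Omega=\|p^{-1}\mathcal P_\Omega Z\|_{\rm row}.$$
Then $\|Z\|_1/n\le\|Z\|_{\rm row}\le\|Z\|_F$. Let $\mathcal K^*$ consist of the matrices in $\bigcap_{h=1}^n\mathcal K_4(h,(Kh/n)^{1/8})$ whose rows have squared norm at most $\mu r/n$.

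**Subroutine Row$(X,Y)$.** Here $X$ estimates $L$, and $Y$ is a cleaned copy of the data.

1. Let $\Lambda$ minimize $\|Y-\Lambda X\|_\Omega$ over $\mathcal K^*$, and set $X'=\Lambda X$.
2. Let $\hat S$ keep the $k$ entries of largest magnitude in each row of $\mathcal P_\Omega(M-X')$.
3. Return $X'$ and $Y'=M-\hat S$.

Subroutine Col is the same procedure applied to the transposed problem.

**Algorithm 2.** The inputs include an accuracy $\eta$ and bounds $R\ge\|L\|_F$ and $\nu\ge p^{-1/2}\|\mathcal P_\Omega N\|_F$. Set $X=Y^{\rm r}=Y^{\rm c}=0$ and $\Delta=\alpha^{-1/4}R/p$. While $\Delta>\eta+20\alpha^{-1/4}\nu$:

1. Let $X_1$ minimize $\|\mathcal P_\Omega(Y^{\rm r}-X_1)\|_1$ subject to $\|X_1-X\|_F\le\Delta$ and $\|X_1-X\|_*\le\sqrt{2r}\,\Delta$.
2. $(X_2,Y^{\rm r})\leftarrow\mathrm{Row}(X_1,Y^{\rm r})$.
3. $(X_3,Y^{\rm c})\leftarrow\mathrm{Col}(X_2,Y^{\rm c})$.
4. Let $X$ be a best rank-$r$ approximation of $X_3$, and halve $\Delta$.

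Return $X$.

**Computational complexity.** Projection onto $\mathcal S_k$ is a maximum-weight bipartite $b$-matching. For fixed $\tau$, the pseudo-expectations form a bounded semidefinite feasible set of polynomial size. The uniform distribution on $\mathcal V_k$ has explicit rational moments. They identify the polynomials that vanish on $\mathcal V_k$ and supply a strictly feasible point. So our convex sets have polynomial-time separation oracles, and the ellipsoid method performs each step in polynomial time. We analyze exact minimizers, since additive optimization errors enter the recursions just as noise does.

## 5. Theoretical Results

The proofs are in the appendices.

**Theorem 1 (Full observations).** *Let $p=1$. Suppose $P_U\in\mathcal K_\tau(2k,1/16)$ and $V$ is $(2k,1/16)$-spread. Then Algorithm 1 satisfies*
$$\|L_j-L\|_F\le2^{1-j}\|S\|_F+20\|N\|_F .$$
*The hypotheses hold with $\tau=4$ if $U$ and $V$ have kurtosis at most $K$ and $\alpha\le2^{-33}/K$.*

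**Remark 1 (Comparison with existing methods).** Since $K\le\mu r$, Theorem 1 contains the classical order. The block-diagonal example has $K=r$, so the order $1/K$ is optimal.

The usual program, minimizing $\|L\|_*+\lambda\|S\|_1$, cannot achieve this for any $\lambda$. Take any $L$ with $r$ unit singular values, and let $S$ be a $k\times k$ block of ones. If $(L,S)$ is optimal, comparison with $(L+S,0)$ gives $\lambda k^2\le k$. Comparison with $(0,L+S)$ gives $r\le\lambda n\sqrt r$. Together these force $k/n\le r^{-1/2}$.

**Theorem 2 (Partial observations).** *For every $K\ge1$ there are $\alpha,C>0$ with the following property. Let $U,V$ be $\mu$-incoherent with kurtosis at most $K$, and suppose*
$$pn\ge C(\mu r+\sqrt{\mu r}\,\log n).$$
*With probability $1-O(n^{-5})$, simultaneously for all $L,S,N$ as in Section 2, Algorithm 2 stops after $O(\log(2+nR/\eta))$ rounds and*
$$\|X-L\|_F\le\eta+C\nu .$$
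*If $U,V$ are random and $r\le\sqrt n$, the conclusion holds with probability $1-o(1)$, with absolute constants $\alpha$ and $C$, as soon as*
$$pn\ge C(r+\log n).$$

**Remark 2 (Optimality).** The matrix has $\Theta(nr)$ degrees of freedom, and order $n\log n$ samples are needed to meet every row. The last bound is thus optimal up to a constant even without errors. It depends on neither $\eta$ nor the singular values of $L$. When $N=0$, the iterates converge linearly to $L$.

**Theorem 3 (Hankel matrices).** *For every $\varepsilon\in(0,1/2)$ there are $\alpha,C>0$ with the following property. Let $n$ be odd, let $r\le n^{1/2-\varepsilon}$, and let $f_1,\dots,f_r$ be independent, uniform on $[0,1)$ and unknown. Observe each time $t\in\{1,\dots,n\}$ independently with probability $p\ge Cr\log n/n$. With probability $1-o(1)$, every signal*
$$x_t=\sum_{l=1}^r(a_l\cos2\pi f_lt+b_l\sin2\pi f_lt)$$
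*can be recovered from these samples after any $\alpha pn$ of them are altered. Given $R\ge|x|$, accuracy $\eta$ takes time polynomial in $n$ and $\log(R/\eta)$.*

**Remark 3 (Corrupted columns).** The guarantee is uniform in the amplitudes. It therefore applies at once to any number of real or complex channels that share undamped frequencies. In this case of the model of [1], most time instants may be missing altogether. A constant fraction of the others may be corrupted in every channel, consecutively or not.

**Theorem 4 (Computational threshold).** *There is an absolute $c>0$ such that the following hold for $p=1$, $N=0$, $\alpha\le c$, $r\le cn$ and random $U,V$.*

*(a) With probability $1-o(1)$, an algorithm with unrestricted running time recovers every $L$ from every admissible corruption.*

*(b) If $\alpha r\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, Algorithm 1 does so with a constant degree $\tau(\varepsilon)$, hence in polynomial time.*

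*(c) If $\alpha r\ge n^{1/2+\varepsilon}$, a polynomial-time algorithm with the guarantee in (a) would refute the planted sparse vector conjecture.*

In particular, under that conjecture, the exponent in the restriction $r\le\sqrt n$ of Theorem 2 cannot be increased.

## 6. Summary

For typical low-rank matrices, a constant fraction of adversarial errors can be corrected at the optimal sampling rate, up to rank $\sqrt n$. Beyond that rank the obstruction appears to be computational. The recovery theorems are unconditional, while the hardness statement rests on a conjecture. The constants are not optimized, and the semidefinite programs are too large for practice. A fast spectral implementation and an extension to damped sinusoids remain open.

## Appendix A. Notations and Preliminary Lemmas

Put $\phi_\theta(z)=(|z|-\theta)_+$. This function is 1-Lipschitz, and for $\theta>0$,
$$|z|\le\theta+\phi_\theta(z),\qquad\phi_\theta(z)\le z^2/(4\theta).\tag{1}$$

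Let $\chi_a$ be independent Bernoulli$(p)$ variables and $\sigma_a$ independent random signs. Let $\psi_a$ be 1-Lipschitz with $\psi_a(0)=0$. Symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12] give, for every bounded set $T$ and $q\ge1$,
$$\Big\|\sup_{z\in T}\Big|\sum_a(\chi_a-p)\psi_a(z_a)\Big|\Big\|_{L^q}\le4\Big\|\sup_{z\in T}\Big|\sum_a\sigma_a\chi_az_a\Big|\Big\|_{L^q}.\tag{2}$$
We take $q=\log n$. By Markov's inequality, a variable exceeds $e^{10}$ times its $L^q$ norm with probability at most $n^{-10}$.

**Lemma 1.** *If $U$ has kurtosis at most $K$, then $P_U\in\mathcal K_4(h,(Kh/n)^{1/8})$ for every $h$.*

*Proof.* Let $u=P_Ud$. The polynomial $|d|^4-|u|^4$ is a product of two nonnegative quadratic forms, hence a sum of squares. So $\tilde{\mathbb E}\sum_iu_i^4\le K/n$. Applying Cauchy–Schwarz twice,
$$\tilde{\mathbb E}|u|^2=\tilde{\mathbb E}\sum_id_iw_iu_i\le\Big(\tilde{\mathbb E}\sum_iw_iu_i^2\Big)^{1/2}\le\Big(h\,\tilde{\mathbb E}\sum_iu_i^4\Big)^{1/4}\le(Kh/n)^{1/4}.\qquad\square$$

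**Lemma 2.** *With probability $1-o(1)$, a random subspace of dimension $r\le\sqrt n$ has kurtosis $O(1)$ and satisfies $\mu r=O(r+\log n)$.*

*Proof.* Write the subspace as the range of a Gaussian matrix $G$ with rows $g_i$. With high probability, $G^TG\succeq(n/2)I$ and $\max_i|g_i|^2=O(r+\log n)$. This gives the incoherence bound.

Kurtosis bounds pass to subspaces, so we may take $r=\lfloor\sqrt n\rfloor$. By [9, Section 7], for an absolute $C$, the polynomial $Cn|y|^4-\sum_i\langle g_i,y\rangle^4$ is a sum of squares with probability $1-o(1)$. So is $4|Gy|^4-n^2|y|^4$. Hence $K\le4C$. $\square$

## Appendix B. Proof of Theorem 1

Let $\delta=1/16$, $D=S-S_j$ and $X=M-S_j=L+D+N$. Since $P_U$ is feasible,
$$\|(I-\Lambda)X\|_F\le\|(I-P_U)X\|_F\le\|D+N\|_F .$$
It follows that
$$\|L_j-L\|_F\le2\|D+N\|_F,\qquad\|(I-\Lambda)L\|_F\le3\|D+N\|_F.\tag{3}$$
Write $M-L_j=S+E$, where
$$E=(I-\Lambda)L-\Lambda D+(I-\Lambda)N .$$
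Let $D'=S_{j+1}-S$. Since $S\in\mathcal S_k$, the projection step gives $\|D'-E\|_F\le\|E\|_F$. Equivalently, $\|D'\|_F^2\le2\langle D',E\rangle$.

Whatever $\Lambda$ is, the rows of $(I-\Lambda)L$ lie in the true space $V$. The rows of $D'$ are $2k$-sparse. Therefore
$$\langle D',(I-\Lambda)L\rangle=\langle D'P_V,(I-\Lambda)L\rangle\le3\delta\|D'\|_F\|D+N\|_F.$$
The columns of $D$ are $2k$-sparse, so $\|\Lambda D\|_F\le\delta\|D\|_F$. Combining these bounds,
$$\|D'\|_F\le8\delta\|D\|_F+(4+6\delta)\|N\|_F\le\tfrac12\|D\|_F+\tfrac92\|N\|_F.$$
By induction, $\|S-S_j\|_F\le2^{-j}\|S\|_F+9\|N\|_F$. Now (3) gives the error bound, and Lemma 1 gives the last assertion. $\square$

## Appendix C. Proof of Theorem 2

### C.1 Properties of the sampling set

Put $s=\mu r\ge r$, and take $\alpha$ small in terms of $K$. Let $\Omega_i$ be the observed positions in row $i$.

**Lemma 3.** *Under either set of hypotheses of Theorem 2, the following hold with the stated probability.*

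*(S1) For every matrix $Z$,*
$$\big|p^{-1}\|\mathcal P_\Omega Z\|_1-\|Z\|_1\big|\le\alpha ns^{-1/2}\|Z\|_*.$$

*(S2) Every $|\Omega_i|$ lies in $[0.9pn,1.1pn]$. For all $i$, all $v\in V$ and all $T\subset\Omega_i$ with $|T|\le2k$,*
$$\frac1{p\sqrt n}\sum_{j\in\Omega_i}|v_j|\ge\frac{|v|}{2\sqrt K},\qquad\frac1{p\sqrt n}\sum_{j\in T}|v_j|\le4\sqrt\alpha\,|v|.$$
*The same holds for the columns and $U$.*

*Proof.* Apply (2) to the nuclear unit ball. The right side involves the spectral norm of the matrix $(\sigma_{ij}\chi_{ij})$. For $pn\ge\log n$, its $L^{\log n}$ norm is $O(\sqrt{pn})$ [16]. So the left side of (S1) is $O(\sqrt{n/p})\|Z\|_*$, which suffices when $pn\ge Cs$.

The bounds on $|\Omega_i|$ are Chernoff bounds. For fixed $V$ and $\theta\in\{0,(\alpha n)^{-1/2}\}$, consider
$$\sup_{v\in V,\,|v|=1}\Big|\sum_j(\chi_{ij}-p)\phi_\theta(v_j)\Big|.$$
Its mean is at most $4\sqrt{pr}$ by (2). Each sum has variance at most $p$, and its terms are bounded by $\sqrt{s/n}$. With probability $1-n^{-10}$, the Talagrand–Bousquet inequality [17, Chapter 12] bounds the supremum by
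$$O\big(\sqrt{pr}+\sqrt{p\log n}+\sqrt{s/n}\,\log n\big)\le\alpha p\sqrt n .$$
Hölder's inequality and the kurtosis bound give $|v|_1\ge\sqrt{n/K}$ for unit $v\in V$. The choice $\theta=0$ then proves the first inequality in (S2). The other choice, together with (1), bounds the second quantity by $2\sqrt\alpha+\sqrt\alpha/4+\alpha$.

For random $V$, take $K$ and $s$ from Lemma 2 and condition on $\Omega$. Write $v=Gy$ with $|y|=1$, so that $|v|=(1+o(1))\sqrt n$ uniformly. For $\theta\in\{0,\alpha^{-1/2}\}$, consider
$$\sup_{|y|=1}\Big|\sum_{j\in\Omega_i}\big(\phi_\theta(\langle g_j,y\rangle)-\mathbb E\phi_\theta(\langle g_j,y\rangle)\big)\Big|.$$
Symmetrization and contraction bound its mean by $4\sqrt{r|\Omega_i|}$. It is also $\sqrt{|\Omega_i|}$-Lipschitz in $G$. When $pn\ge C(r+\log n)$, Gaussian concentration makes it at most $\alpha pn$ with probability $1-n^{-10}$. Both inequalities follow from (1) and $\mathbb E|\langle g_j,y\rangle|=\sqrt{2/\pi}$.

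A union bound over rows and columns finishes the proof. $\square$

The remainder of the argument is deterministic.

### C.2 Key lemmas

Define $\|Z\|_{\rm top}$ like $\|Z\|_\Omega$, but keep only the $2k$ largest observed magnitudes in each row. It is a seminorm.

**Lemma 4.** *For every $\Lambda\in\mathcal K^*$, every matrix $E$ and every $\beta\in(0,1]$,*
$$\|\Lambda E\|_F\le(K\beta)^{1/8}\|E\|_F+\beta^{-1/2}\|E^T\|_{\rm row},\tag{4}$$
$$\|\Lambda E\|_\Omega\le\|\Lambda E\|_{\rm row}+\alpha\|E\|_F,\qquad\|\Lambda E\|_{\rm top}\le6\sqrt\alpha\,\|E\|_F.\tag{5}$$

*Proof.* Split a column $e$ of $E$ into its $\lfloor\beta n\rfloor$ largest entries and the rest. The rest has entries at most $|e|_1/(\beta n)$, and hence norm at most $|e|_1/\sqrt{\beta n}$. So $|\Lambda e|\le(K\beta)^{1/8}|e|+|e|_1/\sqrt{\beta n}$. Taking the $\ell_2$ norm over columns gives (4).

For (5), let $Z=\Lambda E$. Take a nonnegative unit vector $\xi$ and put $A=\operatorname{diag}(\xi)Z$. The row constraint in $\mathcal K^*$ gives
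$$\|A\|_*\le\|\operatorname{diag}(\xi)\Lambda\|_F\|E\|_F\le\sqrt{s/n}\,\|E\|_F.$$
Apply (S1) to $A$, divide by $\sqrt n$, and maximize over $\xi$. This proves the first bound.

Next let $\theta_i=|Z_i|/\sqrt{\alpha n}$ and $B_{ij}=\xi_i\theta_i$. The matrix $B$ has rank at most one, and $\|B\|_*=\|A\|_F/\sqrt\alpha$. Entrywise,
$$\xi_i\phi_{\theta_i}(Z_{ij})=\tfrac12|A_{ij}+B_{ij}|+\tfrac12|A_{ij}-B_{ij}|-|B_{ij}|.$$
Apply (S1) to $A+B$, $A-B$ and $B$, and then use (1). This yields
$$\frac1{p\sqrt n}\sum_{(i,j)\in\Omega}\xi_i\phi_{\theta_i}(Z_{ij})\le\Big(\frac{\sqrt\alpha}4+\alpha+2\sqrt\alpha\Big)\|E\|_F .$$
Any $2k$ observed magnitudes in row $i$ sum to at most $2k\theta_i+\sum_{j\in\Omega_i}\phi_{\theta_i}(Z_{ij})$. Moreover, $(p\sqrt n)^{-1}\sum_i2k\xi_i\theta_i\le2\sqrt\alpha\|E\|_F$. Adding these bounds and maximizing over $\xi$ proves the second inequality. $\square$

**Lemma 5.** *Let $E=X-L$ and $\gamma=\sup_{\Lambda\in\mathcal K^*}\|\Lambda E\|_{\rm row}$. The output of $\mathrm{Row}(X,Y)$ satisfies $X'-L=F+\Lambda E$, where*
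$$\|F\|_F\le4\sqrt K\big(\|Y-L\|_\Omega+\gamma+\alpha\|E\|_F\big),$$
$$\|Y'-L\|_\Omega\le12\sqrt\alpha\,(\|F\|_F+\|E\|_F)+5\nu .$$

*Proof.* Let $F=(\Lambda-I)L$, and let $b$ denote the quantity in parentheses in the first bound. By Lemma 1, $P_U\in\mathcal K^*$. Since $P_UX=L+P_UE$, optimality and (5) give $\|Y-\Lambda X\|_\Omega\le b$. Another use of (5) gives $\|F\|_\Omega\le2b$. The rows of $F$ lie in $V$, so (S2) proves the first bound.

On $\Omega$ we have $M-X'=S+W$, with $W=N-F-\Lambda E$. The row $\hat S_i$ is a best $k$-sparse $\ell_1$ approximation to $S_i+W_i$ on $\Omega_i$. Compare it with $S_i$ on the union $T$ of their supports. This gives $|\hat S_i-S_i|_1\le2\sum_{j\in T}|W_{ij}|$. Hence
$$\|Y'-L\|_\Omega\le2\|F\|_{\rm top}+2\|\Lambda E\|_{\rm top}+3\|N\|_\Omega .$$
Now use (S2), (5), and the Cauchy–Schwarz bound $\|N\|_\Omega\le\sqrt{1.1}\,\nu$. $\square$

### C.3 Induction over rounds

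We show that every round starts with
$$\operatorname{rank}X\le r,\qquad\|X-L\|_F\le\Delta,\qquad\|Y^{\rm r}-L\|_\Omega\le\alpha^{1/4}\Delta,$$
and with the transposed bound for $Y^{\rm c}$.

**Base case.** The initial values satisfy these bounds, because $\|L\|_\Omega\le R/p$.

**Inductive step.** Rescale so that $\Delta=1$. The loop condition gives $5\nu\le\alpha^{1/4}/4$. Constants in $O(\cdot)$ below depend only on $K$. Write $E_a=X_a-L$.

*Step 1 makes the $\ell_1$ error small.* The matrix $L$ is feasible, so $\|E_1\|_F\le2$ and $\|E_1\|_*\le2\sqrt{2r}$. Optimality gives $p^{-1}\|\mathcal P_\Omega E_1\|_1\le2\alpha^{1/4}n$. By (S1), $\|E_1\|_1\le\rho n$ with $\rho=5\alpha^{1/4}$.

*Step 2 makes the row norm small.* Split $E_1=E^{\rm h}+E^{\rm l}$, where $E^{\rm h}$ contains the columns of $\ell_1$ norm above $\sqrt\rho$. There are at most $\sqrt\rho\,n$ such columns. For every $\Lambda\in\mathcal K^*$, the matrix $\Lambda E^{\rm h}$ is supported on them, so
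$$\|\Lambda E^{\rm h}\|_{\rm row}\le\rho^{1/4}\|\Lambda E^{\rm h}\|_F\le2\rho^{1/4}.$$
Also $\|(E^{\rm l})^T\|_{\rm row}\le\sqrt\rho$. By (4) with $\beta=\sqrt\rho$, we get $\|\Lambda E^{\rm l}\|_F=O(\rho^{1/16})$. Thus $\gamma=O(\alpha^{1/64})$ in Lemma 5. For small $\alpha$, that lemma yields
$$\|E_2\|_F\le3,\qquad\|E_2\|_{\rm row}=O(\alpha^{1/64}).$$
The new $Y^{\rm r}$ has error $O(\sqrt\alpha)+5\nu\le\alpha^{1/4}/2$.

*Step 3 makes the Frobenius error small.* Apply (4) to $E_2^T$ with $\beta=\alpha^{1/64}$. It gives $\|\Lambda E_2^T\|_F=O(\alpha^{1/512})$ for all $\Lambda\in\mathcal K^*$. The transposed Lemma 5 then gives $\|E_3\|_F=O(\alpha^{1/512})$, which is at most $1/4$ for small $\alpha$. The new $Y^{\rm c}$ also has error at most $\alpha^{1/4}/2$.

*Step 4 restores the rank.* Since $\operatorname{rank}L\le r$, truncation at most doubles the error. All the bounds therefore hold with $\Delta=1/2$.

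The stopping rule gives the error bound and the number of rounds. $\square$

## Appendix D. Proof of Theorem 3

Write $n=2m-1$, and let $\mathcal Hx$ be the $m\times m$ matrix with entries $x_{i+j-1}$. Its rows and columns lie in the space $U\subset\mathbb R^m$ spanned by the $2r$ sampled cosines and sines.

**Lemma 6.** *With probability $1-o(1)$, $U$ has kurtosis $O(1/\varepsilon)$.*

*Proof.* Let $\Phi=\{\pm f_l\}$, taken modulo one. Each difference of two distinct elements is uniform. Hence $\Phi$ is $2/m$-separated with probability $1-O(r^2/m)$.

Divide the circle into $m$ equal arcs. Under separation, each index $l$ occurs in at most four ordered pairs whose difference lies in a given arc. So an arc containing more than $8j$ differences contains $j$ differences with disjoint indices, and these are independent. The probability that this happens for some arc is at most $m(4r^2/m)^j$. This is $o(1)$ for $j=\lceil1/\varepsilon\rceil$. The differences can then be divided into $24j$ families, each $1/m$-separated.

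The Montgomery–Vaughan inequality states that, for $\gamma$-separated frequencies,
$$\Big|\sum_{t=1}^m\Big|\sum_fc_fe^{2\pi\mathrm ift}\Big|^2-m|c|^2\Big|\le\gamma^{-1}|c|^2 .$$
Write $u\in U$ as $u_t=\sum_{f\in\Phi}c_fe^{2\pi\mathrm ift}$. Then $|u|^2\ge m|c|^2/2$, so $4|u|^4-m^2|c|^4$ is a sum of squares. Moreover,
$$u_t^2=|c|^2+\sum_{f\ne f'}c_f\bar c_{f'}e^{2\pi\mathrm i(f-f')t}.$$
Apply the inequality to each family, and Cauchy–Schwarz across families. This gives $\sum_tu_t^4\le O(jm)|c|^4$. Every step is an inequality between quadratic forms in the products $c_f\bar c_{f'}$, so the difference of the two sides is a sum of squares. $\square$

Suppose we have a matrix $X$ of rank at most $2r$ with $\|X-\mathcal Hx\|_F\le\Delta$. Initially, $X=0$ and $\Delta=\sqrt m\,R$. We show how to halve $\Delta$, and rescale so that $\Delta=1$.

Let $y_t$ be the observations, and let $\omega_t\le m$ be the length of the $t$-th anti-diagonal. Choose $x'$ to minimize $\sum_{t\in\Omega}\omega_t|y_t-x'_t|$ subject to
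$$\|\mathcal Hx'-X\|_F\le1,\qquad\|\mathcal Hx'-X\|_*\le2\sqrt r .$$
The signal $x$ is feasible. So $e=x'-x$ satisfies $\|\mathcal He\|_F\le2$ and $\|\mathcal He\|_*\le4\sqrt r$.

We have $\sum_t\sigma_t\chi_t\omega_te_t=\langle\mathcal He,\mathcal H(\sigma\chi)\rangle$. The matrix Bernstein inequality bounds the $L^{\log n}$ norm of $\|\mathcal H(\sigma\chi)\|$ by $O(\sqrt{pn\log n})$. By (2), with probability $1-2n^{-10}$,
$$\Big|p^{-1}\sum_{t\in\Omega}\omega_t\phi_\theta(e_t)-\sum_t\omega_t\phi_\theta(e_t)\Big|\le O\big(\sqrt{rn\log n/p}\big)\le\sqrt\alpha\,m\tag{6}$$
for $\theta\in\{0,1/(m\sqrt\alpha)\}$ and all $e$ with $\|\mathcal He\|_*\le4\sqrt r$. This one event serves every round and every signal.

Let $B$ be the corrupted set. Optimality, (1) and (6) give
$$p^{-1}\sum_{t\in\Omega}\omega_t|e_t|\le2p^{-1}\sum_{t\in B}\omega_t|e_t|\le8\sqrt\alpha\,m .$$
By (6) again, $\sum_t\omega_t|e_t|\le9\sqrt\alpha\,m$.

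Let $T=\{t:|e_t|>1/(200m)\}$. Each value of $\omega_t$ occurs at most twice, so
$$|T|^2/4\le\sum_{t\in T}\omega_t\le1800\sqrt\alpha\,m^2.$$
Hence $\mathcal Hx'=\mathcal Hx+S+N$, where $\|S\|_F\le2$, $\|N\|_F\le1/200$, and $S$ has at most $85\alpha^{1/4}m$ nonzeros per row and column.

For $\alpha$ small in terms of $\varepsilon$, Lemma 6 lets us apply Theorem 1 to $\mathcal Hx'$. The iterate $L_5$ is within $1/4$ of $\mathcal Hx$. Its best rank-$2r$ approximation is within $1/2$, and becomes the next $X$. Repeating this step proves the theorem. $\square$

## Appendix E. Proof of Theorem 4

### E.1 Parts (a) and (c)

For (a), write a random subspace as the range of a Gaussian matrix $G$. A fixed set of $2k$ rows has norm at most $\sqrt{2k}+\sqrt r+\sqrt n/100$, except with probability $e^{-n/20000}$. For small $c$, this survives a union bound over all such sets. Also $\sigma_{\min}(G)\ge\sqrt n/2$ with high probability. Thus $U$ and $V$ are $(2k,1/16)$-spread.

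Now run Algorithm 1 over the set of all contractions that shrink $2k$-sparse vectors by a factor of 16. Appendix B applies unchanged.

For (c), take a planted instance $A=[G,v]O$ with $\rho=\alpha/2$. Split its rows into halves $A_1,A_2$. Then
$$A_1A_2^T=G_1G_2^T+v_1v_2^T.$$
The first term has random row and column spaces. Since $\alpha n\ge\sqrt n$, with high probability the second term is nonzero and belongs to $\mathcal S_k$. Recovering it reveals the direction of $v_1$. Since $A_1$ has full column rank, this also reveals the direction of $v=AA_1^\dagger v_1$.

### E.2 Part (b)

For $r\le\sqrt n$, use Lemma 2 and Theorem 1. For larger $r$, combine Theorem 1 with the following lemma at $h=2k$.

**Lemma 7** (compare [12]). *Let $\sqrt n\le r\le cn$ and $hr\le2n^{3/2-\varepsilon}$. There is $\tau=\tau(\varepsilon)$ such that a random $U$ satisfies $P_U\in\mathcal K_\tau(h,1/16)$ with probability $1-o(1)$.*

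*Proof.* Let $B$ be $GG^T/n$ with its diagonal set to zero. With high probability,
$$P_U\preceq\frac{4r}nI+2B,\qquad\|B\|\le4,\qquad|B_{ij}|\le b:=\frac{C\sqrt{r\log n}}n.$$
It suffices to prove $\tilde{\mathbb E}\,d^TBd=o(1)$, uniformly in $\tilde{\mathbb E}$. Fix a power of two $m\ge\max(2,4/\varepsilon)$. All degrees and implicit constants below depend only on $m$.

Let $W=\operatorname{diag}(w)$ and $H=WBW$. Cauchy–Schwarz gives $(\tilde{\mathbb E}\,d^TH^jd)^2\le\tilde{\mathbb E}\,d^TH^{2j}d$. By Lagrange's identity, $\operatorname{tr}H^m-d^TH^md$ is a sum of squares on $\mathcal V_h$. Thus
$$(\tilde{\mathbb E}\,d^TBd)^m\le\tilde{\mathbb E}\operatorname{tr}H^m.$$
The same inequality with exponent two gives $\tilde{\mathbb E}\,d^TBd\le hb$. This is $o(1)$ if $h<m$ or $r\ge n^{1-\varepsilon}$. We may therefore assume $h\ge m$ and $r<n^{1-\varepsilon}$.

*Step 1: repeated indices are negligible.* On $\mathcal V_h$,
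$$\operatorname{tr}H^m=\sum_{i_1,\dots,i_m}\prod_tw_{i_t}B_{i_ti_{t+1}},$$
with cyclic subscripts. Let $J$ be the part of this sum with distinct indices. For a partition $\pi$ of the positions, let $J_\pi$ be the sum over all tuples that are constant on its blocks. By Möbius inversion, $\operatorname{tr}H^m-J$ is a fixed linear combination of the $J_\pi$ for which $\pi$ has a nonsingleton block.

Call a polynomial vector $q$ *bounded by $a$* if $a^2-|q|^2$ is a sum of squares on $\mathcal V_h$. The following rules hold.

- Multiplication by $W$ preserves a bound.
- Multiplication by $B$ multiplies a bound by at most four.
- Bounds multiply under inner products, by Lagrange's identity.
- For a scalar $q$ bounded by $a>0$, both $a\pm q=((a\pm q)^2+a^2-q^2)/(2a)$ are sums of squares.

Suppose $\pi$ has $v\ge1$ nonsingleton blocks. In the quotient of the cycle by $\pi$, these are vertices of degree at least four, and all other vertices have degree two. So the edges split into at least $2v$ paths with endpoints among these $v$ vertices.

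Fix the indices of these $v$ vertices. A path with one edge contributes at most $b$. Each column of $WB$ is bounded by $b\sqrt h$. Hence a longer path, summed over its interior indices, is bounded by $O(hb^2)$. Both $b$ and $hb^2$ are $o(1)$. Summing over the fixed indices, with their weights $w_i=w_i^2$, gives
$$|\tilde{\mathbb E}J_\pi|=O\big((hb^2+h^3b^4)^v\big).$$
Here
$$hb^2=O(n^{-1/2-\varepsilon}\log n),\qquad h^3b^4=O\big(h(hr)^2n^{-4}\log^2n\big)=o(1).$$
It remains to bound $\tilde{\mathbb E}J$.

*Step 2: centering.* Let $A_i=g_ig_i^T-I_r$. For distinct indices,
$$\prod_tB_{i_ti_{t+1}}=n^{-m}\operatorname{tr}\prod_t(A_{i_t}+I_r).$$
Expand the product, and sum over the indices of the identity factors using $\sum_iw_i=h$. This gives
$$J=n^{-m}\sum_{l=0}^m\binom ml\frac{(h-l)!}{(h-m)!}\,Q_l,\qquad Q_l=\sum_{i_1,\dots,i_l\text{ distinct}}w_{i_1}\cdots w_{i_l}\operatorname{tr}(A_{i_1}\cdots A_{i_l}).$$
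Arrange the coefficients of $Q_l$ in a matrix $T_l$. Its rows are indexed by the indices in odd positions, and its columns by those in even positions. Cauchy–Schwarz gives $|\tilde{\mathbb E}Q_l|\le h^{l/2}\|T_l\|$. We claim that, with high probability,
$$\|T_l\|\le n\,(r^{1/2}n^{1/4})^l\qquad(0\le l\le m).\tag{7}$$
This implies
$$|\tilde{\mathbb E}J|\le n\big(h/n+\sqrt{hr}\,n^{-3/4}\big)^m=O(n^{1-\varepsilon m/2})=o(1).$$

*Step 3: proof of (7).* The case $l=0$ is $r\le n$. Otherwise write $G=(2l)^{-1/2}\sum_{a=1}^{2l}\Gamma_a$, with independent standard Gaussian matrices $\Gamma_a$. For $a\ne a'$, their $i$-th rows satisfy
$$\mathbb E[\gamma_{a,i}\gamma_{a',i}^T\mid G]=A_i/(2l).$$
Hence $T_l=(2l)^l\,\mathbb E[T'\mid G]$, where $T'$ has entries
$$\mathbf 1\{i_1,\dots,i_l\text{ distinct}\}\prod_{t=1}^l(\Gamma_{2t}\Gamma_{2t+1}^T)_{i_ti_{t+1}},$$
again with cyclic subscripts. By Jensen's inequality, $\mathbb E\|T_l\|^{2m}=O(\mathbb E\operatorname{tr}(T'T'^T)^m)$.

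In the expansion of this trace, each position $t$ receives $m$ indices. Suppose $b_t$ of them are distinct. The expectation of each term factors over the $l$ independent matrices $\Gamma_{2t}\Gamma_{2t+1}^T$.

Suppose positions $t$ and $t+1$ have opposite parity. Their factor is the expectation of $2m$ entries along a closed walk. Expanding the inner products gives a walk of length $4m$ through row indices and coordinate labels. For a nonzero expectation, every edge of this walk must repeat. So the walk has at most $2m+1$ distinct vertices and at most $m$ distinct coordinate labels. Since $r\ge\sqrt n$, the factor is
$$O\big(r^{\min(m,\,2m+1-b_t-b_{t+1})}\big)=O\big(r^mn^{(m+1-b_t-b_{t+1})/2}\big).$$
For odd $l$, one factor joins positions of equal parity. It is $O(r^m)$ by Hölder's inequality, and so obeys the same bound with an extra factor $n^{m/2}$.

There are $O(1)$ equality patterns, each with at most $n^{\sum_tb_t}$ index assignments. Therefore
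$$\mathbb E\|T_l\|^{2m}=O\big(n^{m/2}r^{ml}n^{l(m+1)/2}\big).$$
Its $2m$-th root is $O\big(n^{1/2}(r^{1/2}n^{1/4})^l\big)$. Markov's inequality proves (7). This completes the proofs of the lemma and of Theorem 4. $\square$
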